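\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Regression with Infinite-Dimensional Output Space along a Markov Chain:\\ Absolute Regularity Decides the Minimax Rate}
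\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for each stationary Markov chain with a spectral gap, the worst-case minimax rate of least-squares regression from one trajectory, when the output space is an infinite-dimensional Hilbert space and the operator-valued kernel is only assumed to be bounded. Under a source condition of order \(r>0\), exactly two rates occur: \(n^{-2r/(2r+1)}\) if the chain is absolutely regular, and \(n^{-r/(r+1)}\) if it is not, however weak its correlations. Regularised least-squares, iterated if \(r>1\), attains both. The slower rate is the one that Chebyshev's inequality gives, so the elementary bound of Park and Muandet is minimax optimal on every chain of the second kind. In finite samples, the change from one rate to the other takes place at the total variation mixing time.
\end{abstract}

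\section{Introduction}\label{Sintro}
\citet{park2020} analysed kernel ridge regression with Hilbert space outputs, for a bounded kernel and an output with finite second moment. Their only probabilistic tool is Chebyshev's inequality. In the well-specified case it bounds the excess risk by a multiple of \(\lambda+1/(n\lambda^2)\); they record the rate \(n^{-1/4}\), and the best choice of \(\lambda\) gives \(n^{-1/3}\). The rate \(n^{-1/2}\) is available for trace-class kernels \citep{caponnetto2007} and for scalar kernels times the identity \citep{li2024,meunier2024}, so one might blame the tool for the difference. However, the argument uses independence only to bound the variance of one average, and so it applies equally to a Markov chain with a spectral gap. We show that in this setting it can be optimal among all estimators, and we identify the chains for which it is.

Fix any such chain, let the observations be an unknown, possibly random, function of its current state, and take the worst case over bounded kernels. The minimax rate of the excess risk is then as follows (Theorem \ref{Tdichotomy}).
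\begin{center}
\begin{tabular}{lcc}
\toprule
& absolutely regular chain & any other chain\\
\midrule
well-specified case & \(n^{-1/2}\) & \(n^{-1/3}\)\\
source condition of order \(r>0\) & \(n^{-2r/(2r+1)}\) & \(n^{-r/(r+1)}\)\\
\bottomrule
\end{tabular}
\end{center}
The second column includes the infinite-dimensional Gaussian autoregression with any non-zero scalar coefficient. The lower bounds hold for one fixed kernel and bounded outputs. Behind the table is a finite-sample result (Theorem \ref{Tfinite}), in which the probability of suffering the slower rate is controlled from both sides by \(\beta\)-mixing coefficients at lags of order \(n\). For \(r\geq1/2\), we also show that a second independent trajectory removes the slower rate, and that with \(d\)-dimensional outputs it can last for order \(\log d\) correlation times and no longer (Theorem \ref{Tdimension}).

Consistency of kernel methods under dependence was studied by \citet{steinwart2009} and, with infinite-dimensional outputs, by \citet{massiani2024}. Work on rates for rapidly mixing data has mostly aimed at recovering, or nearly recovering, the i.i.d.\ exponent \citep{blanchard2019,sun2020,ziemann2022,kachaiev2026}. The closest lower bounds known to us concern finite-dimensional linear regression: \citet{bresler2020} show that Markov dependence can cost a factor of the mixing time, and \citet{tu2022} compare few and many trajectories of possibly non-ergodic covariates. Here, the correlations of all observables decay geometrically, and the exponent nevertheless changes.

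\section{Notations, Background and Problem Set-Up}\label{Snotations}
Let \(\cX\) be a measurable space, \(\cY\) a real separable Hilbert space, and \((X,Y)\) a random element of \(\cX\times\cY\) with \(\E\norm{Y}^2<\infty\) and regression function \(f^*(X)=\E[Y\mid X]\). We write \(\norm{\cdot}_2\) for the norm of \(L^2(\cX,P_X;\cY)\), and \(\norm{\cdot}\) for other Hilbert space norms and for operator norms. The risk is \(R(f)=\E\norm{f(X)-Y}^2\), and the excess risk is \(R(f)-R(f^*)=\norm{f-f^*}_2^2\).

\subsection{Operator-Valued Kernels and Source Conditions}
Let \(\cH\) be a reproducing kernel Hilbert space of functions \(\cX\to\cY\), with evaluation operators \(S_xf=f(x)\) and kernel \(K(x,x')=S_xS_{x'}^*\).
\begin{assumption}\label{Akernel}
The space \(\cH\) is separable, its elements are measurable, and \(\norm{K(x,x)}\leq1\) for all \(x\).
\end{assumption}
Let \(\iota:\cH\to L^2(\cX,P_X;\cY)\) be the inclusion, and put \(A_x=S_x^*S_x\) and \(T=\iota^*\iota\). Then \(Tv=\E[A_Xv]\), and both \(A_x\) and \(T\) lie between \(0\) and the identity. Neither need be compact. For \(r>0\), let \(\mathcal{P}_r\) be the class of distributions of \((X,Y)\) such that
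\[\E\norm{Y}^2\leq1\qquad\text{and}\qquad f^*=(\iota\iota^*)^rg\quad\text{for some }g\text{ with }\norm{g}_2\leq1.\]
Bounds other than \(1\) would only change constants. The class \(\mathcal{P}_{1/2}\) is the well-specified class \(\mathcal{P}(1,1)\) of \citet[Theorem 3.5]{park2020}.

All our lower bounds use the \textit{projection kernel} \(K_\star(x,x')=xx'\). Its input space is the set of orthogonal projections \(x\) of \(\cY\), with the \(\sigma\)-algebra generated by the maps \(x\mapsto xw\), \(w\in\cY\). These maps, with norm \(\norm{w}\), make up \(\cH\). Thus \(\cH\) is identified with \(\cY\), \(S_x=A_x=x\), and the well-specified model is the linear model \(Y=Xw+\text{noise}\).

\subsection{Iterated Regularised Least-Squares}
Given observations \(Z_t=(X_t,Y_t)\), \(t=1,\dots,n\), put \(\hat{T}=\frac1n\sum_tA_{X_t}\). Fix \(\lambda>0\), start from \(\hat{f}_0=f_0=0\), and define
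\[\hat{f}_j=\argmin_{f\in\cH}\ \frac1n\sum_{t=1}^n\norm{f(X_t)-Y_t}^2+\lambda\norm{f-\hat{f}_{j-1}}^2,\qquad f_j=\argmin_{f\in\cH}\ R(f)+\lambda\norm{f-f_{j-1}}^2.\]
This is iterated Tikhonov regularisation \citep{engl1996}. Our estimator is \(\hat{f}_{n,\lambda}=\hat{f}_q\) with \(q=\lceil r\rceil\), which is ordinary kernel ridge regression when \(r\leq1\).
\begin{lemma}\label{Ldecomposition}
Suppose that the distribution of \((X,Y)\) is in \(\mathcal{P}_r\).
\begin{enumerate}[(i)]
\item We have \(\norm{\iota f_q-f^*}_2\leq\lambda^r\).
\item The functions \(h_j(x,y)=S_x^*(y-f_j(x))\) satisfy \(\E\norm{h_j(X,Y)}^2\leq1\), and with \(G=\lambda(\hat{T}+\lambda)^{-1}\),
\[\hat{f}_q-f_q=\frac1\lambda\sum_{j=1}^qG^{q-j+1}\xi_j,\qquad\text{where}\quad\xi_j=\frac1n\sum_{t=1}^n\big(h_j(Z_t)-\E h_j(X,Y)\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first-order conditions are
\[(T+\lambda)f_j=\iota^*f^*+\lambda f_{j-1},\qquad(\hat{T}+\lambda)\hat{f}_j=\frac1n\sum_tS_{X_t}^*Y_t+\lambda\hat{f}_{j-1}.\]
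The first gives \(f^*-\iota f_j=\lambda^j(\iota\iota^*+\lambda)^{-j}f^*\). Part (i) follows from the spectral theorem, since \(\lambda^qs^r/(s+\lambda)^q\leq\lambda^r\) for \(s\geq0\). The same formula gives \(\norm{f^*-\iota f_j}_2\leq\norm{f^*}_2\), whence \(\E\norm{h_j(X,Y)}^2\leq R(f_j)\leq R(0)\leq1\). Finally, the two conditions together give \((\hat{T}+\lambda)(\hat{f}_j-f_j)=\lambda(\hat{f}_{j-1}-f_{j-1})+\xi_j\), and we iterate this identity.
\end{proof}

\subsection{Markov Samples, Minimax Rates \& Variance Bounds}
Let \((W_t)_{t\in\mathbb{Z}}\) be a stationary Markov chain on a standard Borel space, with marginal \(\pi\) and transition operator \(\Pi\). Denote by \(\rho_s\) the norm of \(\Pi^s\) on the mean-zero functions in \(L^2(\pi)\).
\begin{assumption}\label{Agap}
We have \(1+2\sum_{s\geq1}\rho_s\leq\tau\) for some \(\tau<\infty\).
\end{assumption}
If the chain has a spectral gap, in the sense that \(\rho_1<1\), this holds with \(\tau=2/(1-\rho_1)\). Assumptions \ref{Akernel} and \ref{Agap} are in force throughout. Let \(\mu_s\) be the law of \((W_0,W_s)\), and let
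\[\beta(s)=\sup_B\,\lvert\mu_s(B)-(\pi\otimes\pi)(B)\rvert\]
be its total variation distance from independence. The sequence \(\beta(s)\) is non-increasing, and the chain is \textit{absolutely regular} if \(\beta(s)\to0\).

The observations are \(Z_t=(X_t,Y_t)=\phi(W_t,\zeta_t)\), where the \(\zeta_t\) are i.i.d.\ uniform on \([0,1]\) and independent of the chain, and \(\phi\) is an unknown measurable map. This covers data that themselves form the chain, Markov inputs with conditionally independent outputs, and i.i.d.\ data. We freely split \(\zeta_t\) into countably many independent variables. The risk is evaluated under the law of \(Z_1\), and \(\phi\) is \textit{admissible} if this law is in \(\mathcal{P}_r\).

An \textit{estimator} \(\tilde{f}\) is any measurable, possibly randomised, rule that maps \(Z_1,\dots,Z_n\) and a point \(x\) to a prediction \(\tilde{f}(x)\in\cY\). It may depend on \(K\), \(r\) and the law of the chain, and it need not belong to \(\cH\). We call \(a_n\) the \textit{minimax rate} if some sequence of estimators has excess risk \(\mathcal{O}_P(a_n)\) uniformly over admissible \(\phi\), and no sequence has excess risk \(o_P(a_n)\) uniformly.

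The following facts are standard, and are proved in Appendix \ref{Smarkov}.
\begin{lemma}\label{Lmarkov}
Let \(s\geq1\). The functions below are square-integrable, with values in a separable Hilbert space.
\begin{enumerate}[(i)]
\item If \(\xi\) is a function of \((Z_t)_{t\leq0}\) and \(\xi'\) is a function of \((Z_t)_{t\geq s}\), then
\[\lvert\E\langle\xi,\xi'\rangle-\langle\E\xi,\E\xi'\rangle\rvert\leq\rho_s\big(\E\norm{\xi}^2\,\E\norm{\xi'}^2\big)^{1/2}.\]
\item For every finite \(I\subset\mathbb{Z}\), we have \(\E\norm{\sum_{t\in I}(h(Z_t)-\E h(Z_t))}^2\leq\tau\lvert I\rvert\,\E\norm{h(Z_1)}^2\).
\item The joint law of \((Z_t)_{t\leq0}\) and \((Z_t)_{t\geq s}\) is within \(\beta(s)\) of the product of their laws in total variation.
\item We have \(\rho_s\leq2^{1-s/(2\tau)}\).
\end{enumerate}
\end{lemma}

\section{Upper Bounds}\label{Supper}
In this section, \(\phi\) is admissible and \(\nu=\tau/n\). The first bound is the argument of \citet[Proposition 3.2]{park2020}, which follows \citet{smale2007}, with Lemma \ref{Lmarkov}(ii) in place of independence.
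\begin{proposition}[Second-Moment Bound]\label{Pchebyshev}
For all \(\lambda>0\), we have \(\E\norm{\iota\hat{f}_{n,\lambda}-f^*}_2^2\leq2\lambda^{2r}+2q^2\nu/\lambda^2\).
\end{proposition}
\begin{proof}
Apply Lemma \ref{Ldecomposition}, using \(\norm{\iota}\leq1\), \(\norm{G}\leq1\) and \(\E\norm{\xi_j}^2\leq\nu\).
\end{proof}
To reach the faster rate, \(\nu/\lambda^2\) must be improved to \(\nu/\lambda\). The usual way is to compare \(\hat{T}\) with \(T\) in operator norm, but for non-compact kernels \(\norm{\hat{T}-T}\) need not tend to zero. We compare them on a bounded number of random vectors instead.

Suppose that the \(n\) observations are divided into blocks \(I_1,\dots,I_k\). Each block is a stretch of at least \(n/(2k)\) consecutive observations from a stationary trajectory; different blocks may or may not come from the same trajectory. Put
\[\Delta_i=\frac1n\sum_{t\in I_i}(A_{X_t}-T),\qquad\norm{v}_\lambda^2=\norm{\iota v}_2^2+\lambda\norm{v}^2=\langle v,(T+\lambda)v\rangle.\]
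Since \(\norm{A_xv}\leq\norm{v(x)}\), Lemma \ref{Lmarkov}(ii) gives
\begin{equation}\label{Efixed}
\E\norm{\Delta_iv}^2\leq\nu\norm{v}_\lambda^2\qquad\text{for every deterministic }v\in\cH,
\end{equation}
and the same holds if \(I_i\) is replaced by a subset.
\begin{definition}
For \(L\geq1\), the blocks are \textit{\(L\)-decoupled} if, for every \(i\) and every \(\cH\)-valued measurable function \(v\) of the blocks other than \(I_i\),
\[\PP\big(\norm{\Delta_iv}>L\sqrt\nu\,\norm{v}_\lambda\big)\leq1/L.\]
\end{definition}
\begin{proposition}[Decoupled Blocks]\label{Pblocks}
Let \(k\geq1+\frac1{2r}\), \(n\geq\tau\) and \(\lambda=\nu^{1/(2r+1)}\). There are constants \(N=N(r,k)\) and \(C=C(r,k,L)\) such that, if the blocks are \(L\)-decoupled, then
\[\PP\left(\norm{\iota\hat{f}_{n,\lambda}-f^*}_2^2>C\nu^{2r/(2r+1)}\right)\leq N/L.\]
\end{proposition}
\begin{proof}
Put \(\theta=\sqrt{\nu/\lambda}=\lambda^r\leq1\). For \(J\subseteq\{1,\dots,k\}\), call a random vector \(J\)-measurable if it is a function of the blocks \(I_i\), \(i\in J\). We claim that, for \(1\leq m\leq q\) and every \(J\)-measurable \(u\),
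\begin{equation}\label{Eclaim}
\norm{\iota G^mu}_2\leq C'\big(\sqrt\lambda+\theta^{k-\lvert J\rvert}\big)\norm{u}
\end{equation}
outside an event of probability at most \(N'/L\), where \(N'\) depends only on \((q,k)\), and \(C'\) only on \((q,k,L)\).

We use induction on \(m+k-\lvert J\rvert\), letting the constants grow at each of the at most \(q+k\) stages. If \(\lvert J\rvert=k\), the claim follows from \(\norm{\iota G^m}\leq1\). Otherwise, define
\[T_J=T+\sum_{i\in J}\Delta_i=\frac1n\sum_{i\in J}\sum_{t\in I_i}A_{X_t}+\sum_{i\notin J}\frac{\lvert I_i\rvert}{n}T\succeq\frac{T}{2k},\qquad G_J=\lambda(T_J+\lambda)^{-1}.\]
The vector \(G_Ju\) is \(J\)-measurable, \(\norm{G_Ju}\leq\norm{u}\), and
\begin{equation}\label{Eenergy}
\norm{G_Ju}_\lambda^2\leq2k\langle G_Ju,(T_J+\lambda)G_Ju\rangle=2k\lambda\langle G_Ju,u\rangle\leq2k\lambda\norm{u}^2.
\end{equation}
As \(\hat{T}-T_J=\sum_{i\notin J}\Delta_i\), the resolvent identity gives
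\[G^mu=G^{m-1}G_Ju-\sum_{i\notin J}G^mu_i,\qquad\text{where}\quad u_i=\lambda^{-1}\Delta_iG_Ju.\]
The first term obeys the bound in \eqref{Eclaim}, by \eqref{Eenergy} if \(m=1\), and by the induction hypothesis if \(m>1\). Each \(u_i\) is \((J\cup\{i\})\)-measurable. By decoupling and \eqref{Eenergy}, we have \(\norm{u_i}\leq L\sqrt{2k}\,\theta\norm{u}\) outside an event of probability at most \(1/L\). Applying the induction hypothesis to the \(u_i\), and using \(\theta\leq1\), proves the claim.

Now split each \(\xi_j\) in Lemma \ref{Ldecomposition}(ii) as \(\sum_i\xi_{ji}\), where \(\xi_{ji}\) collects the terms with \(t\in I_i\). This vector is \(\{i\}\)-measurable, and by Chebyshev's inequality \(\norm{\xi_{ji}}\leq L\sqrt\nu\) outside an event of probability at most \(1/L\). Hence, with probability at least \(1-qk(N'+1)/L\),
\[\norm{\iota(\hat{f}_q-f_q)}_2\leq qkC'L\,\frac{\sqrt\nu}{\lambda}\big(\sqrt\lambda+\theta^{k-1}\big)\leq2qkC'L\,\lambda^r,\]
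where we used \(\theta^{k-1}=\lambda^{r(k-1)}\leq\sqrt\lambda\). Lemma \ref{Ldecomposition}(i) completes the proof.
\end{proof}
\begin{lemma}\label{Ldecoupled}
Let \(L\geq6\) and \(\lambda\geq\nu\). The blocks are \(L\)-decoupled in each of the following cases.
\begin{enumerate}[(i)]
\item The blocks are independent.
\item The blocks are consecutive stretches of one trajectory, and \(\beta(\lfloor\sqrt{n\lambda}\rfloor)\leq1/(4L)\).
\item There are two blocks, at least \(s\) time steps apart on one trajectory, \(\tr K(x,x)\leq d\) for all \(x\), and \(\rho_s\sqrt d\leq\nu^2\).
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item Condition on \(v\), and use \eqref{Efixed} and Chebyshev's inequality.
\item Let \(s=\lfloor\sqrt{n\lambda}\rfloor\geq1\). Since \(\norm{A_x-T}\leq1\), the first \(s\) and last \(s\) indices of \(I_i\) contribute at most \(2s\norm{v}/n\leq2\sqrt\nu\norm{v}_\lambda\) to \(\norm{\Delta_iv}\). Consider the observations before \(I_i\), those in the remaining part of \(I_i\), and those after \(I_i\). By Lemma \ref{Lmarkov}(iii), the joint law of these three groups is within \(2\beta(s)\) of the product law, under which the argument of (i) applies. The probability in question is therefore at most \((L-2)^{-2}+2\beta(s)\leq1/L\).
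\item By homogeneity, we may assume that \(\norm{v}_\lambda\in\{0,1\}\), so that the Hilbert--Schmidt norm of \(v\otimes v\) is at most \(1/\lambda\). The operators \(A_x\) and \(T\) have Hilbert--Schmidt norm at most \(\sqrt d\), and \(\lvert I_i\rvert\leq3n/4\), so \(\norm{\Delta_i^2}_{\mathrm{HS}}\leq\norm{\Delta_i}\norm{\Delta_i}_{\mathrm{HS}}\leq2\sqrt d\). Lemma \ref{Lmarkov}(i) and \eqref{Efixed} give
\[\E\norm{\Delta_iv}^2=\E\langle v\otimes v,\Delta_i^2\rangle_{\mathrm{HS}}\leq\big\langle\E[v\otimes v],\E[\Delta_i^2]\big\rangle_{\mathrm{HS}}+\frac{2\rho_s\sqrt d}{\lambda}\leq3\nu.\]
By Chebyshev's inequality, the probability in question is at most \(3/L^2\leq1/L\).\qedhere
\end{enumerate}
\end{proof}
\begin{remark}
For i.i.d.\ data, operator concentration can also be avoided by leaving out one observation at a time; see \citet{mourtada2022}. Proposition \ref{Pblocks} can be viewed as a counterpart that needs only a bounded number of nearly independent pieces. The comparison with a product law in Lemma \ref{Ldecoupled}(ii) is the blocking technique of \citet{yu1994}.
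\end{remark}

\section{Lower Bounds}\label{Slower}
We proceed in two steps. Lemma \ref{Lmarking} shows that, until the chain has mixed in total variation, there is a relation that holds between all pairs of training points but rarely between a training point and a test point. Proposition \ref{Plower} turns such a relation into a hard regression problem. The subscript \(\circ\) refers to the test point, which is generated from an independent copy \((W_\circ,\zeta_\circ)\) of \((W_1,\zeta_1)\).
\begin{definition}
A \textit{marking} consists of a finite set \(\cV\), a reflexive relation \(\sim\) on \(\cV\), and marks \(V_t=\psi(W_t,\zeta_t)\in\cV\), where \(\psi\) is measurable. Let \(E\) be the event that \(V_1,\dots,V_n\) are distinct and \(V_s\sim V_t\) for all \(1\leq s,t\leq n\). The marking is \textit{separating} if \(\PP(E)>0\) and
\[\PP\big(V_\circ\sim V_t\text{ for some }1\leq t\leq n\mid E\big)\leq1/10.\]
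\end{definition}
\begin{lemma}\label{Lmarking}
If \(\beta(2n)\geq b>0\) and \(n\geq4\tau\log_2(14n/b)\), there is a separating marking with \(\PP(E)\geq4b/5\).
\end{lemma}
\begin{proof}
Put \(\eta=b/20\) and \(\Lambda=2n^2/\eta\). By Lemma \ref{Lmarkov}(iv), \(n^2\rho_n\leq b^2/98\leq\eta^{3/2}\). For \(1\leq j<n\), the Hahn decomposition gives a set \(\mathcal{N}_j\) such that \(\mu_j\geq\Lambda\,\pi\otimes\pi\) on \(\mathcal{N}_j\), and \(\mu_j\leq\Lambda\,\pi\otimes\pi\) on its complement. Let \(\mathcal{N}\) be the union of these sets and their transposes. Then \((\pi\otimes\pi)(\mathcal{N})\leq2n/\Lambda=\eta/n\), so
\begin{equation}\label{Efar}
\PP\big((W_\circ,W_t)\in\mathcal{N}\text{ for some }1\leq t\leq n\big)\leq0.05\,b.
\end{equation}

For \(1\leq s<t\leq n\), let \(B_{st}\) be the event that \((W_s,W_t)\notin\mathcal{N}_{t-s}\), and let \(B\) be the union of these events. For non-negative functions \(g,g'\), the Markov property gives
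\[\E\big[g(W_0)g'(W_n)\mathbf{1}_{B_{st}}\big]=\E\big[\E[g(W_0)\mid W_s]\,\E[g'(W_n)\mid W_t]\,\mathbf{1}_{B_{st}}\big]\leq\Lambda\int g\,d\pi\int g'\,d\pi.\]
Summing over \(s<t\), we see that the measure \(\PP(\{(W_0,W_n)\in\cdot\}\cap B)\) has a density \(\kappa\leq n^4/\eta\) with respect to \(\pi\otimes\pi\). Since \(\int\kappa\leq1\), the norm of \(\kappa\) in \(L^2(\pi\otimes\pi)\) is at most \(n^2/\sqrt\eta\).

The event \(B\) is determined by time \(n\). So the measure \(\PP(\{(W_0,W_{2n})\in\cdot\}\cap B)\) has the density \(\kappa'\) obtained by applying the adjoint of \(\Pi^n\) to the second variable of \(\kappa\). In \(L^2\), and hence in \(L^1\), this density is within \(\rho_nn^2/\sqrt\eta\leq\eta\) of
\[\bar\kappa(w)=\int\kappa(w,w')\,\pi(dw')=\PP(B\mid W_0=w)\leq1.\]
The measure with density \(\min(\kappa',\bar\kappa)\) lies below both \(\mu_{2n}\) and \(\pi\otimes\pi\). Therefore \(1-\beta(2n)\geq\int\min(\kappa',\bar\kappa)\geq\PP(B)-\eta\), and
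\begin{equation}\label{Enear}
\PP\big((W_s,W_t)\in\mathcal{N}\text{ for all distinct }1\leq s,t\leq n\big)\geq1-\PP(B)\geq0.95\,b.
\end{equation}

It remains to discretise. Under the sum of the laws of the finitely many pairs in \eqref{Efar} and \eqref{Enear}, the set \(\mathcal{N}\) can be approximated arbitrarily well by a set \(\mathcal{N}'\) that is a union of products of cells of a finite partition. Let \(V_t\) consist of the cell of \(W_t\) and an independent tag, uniform on a large finite set. Let \(v\sim v'\) if \(v=v'\) or the product of their cells lies in \(\mathcal{N}'\). For a good enough approximation and enough tags, \(\PP(E)\geq0.94\,b\), while \(V_\circ\sim V_t\) for some \(t\) with probability at most \(0.06\,b\leq\PP(E)/10\).
\end{proof}

To see how a marking harms least-squares, take orthonormal vectors \(e_v\), \(v\in\cV\). Let \(X_t\) project onto the span of \(e_{V_t}\) and all \(e_v\) with \(V_t\not\sim v\), and let \(Y_t=\pm e_{V_t}\) be pure noise. On \(E\), ridge regression with the kernel \(K_\star\) returns \(\sum_tY_t/(1+n\lambda)\). Each training input sees one term of this sum, but a typical test input sees them all. The squared error is then \(n/(1+n\lambda)^2\), which for \(\lambda\geq1/n\) has the order of the second term in Proposition \ref{Pchebyshev}. To defeat every estimator, we add a signal that cannot be told apart from such noise.

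\begin{proposition}[Hidden Rotation]\label{Plower}
Let \(K=K_\star\) and \(c_r=0.9^{2r}/60\), and let \(\tilde{f}\) be any estimator.
\begin{enumerate}[(i)]
\item If there is a separating marking and \(\dim\cY\geq2^{10n}(\lvert\cV\rvert+1)\), then for some admissible \(\phi\) with \(\norm{Y}\leq1\),
\[\PP\left(\norm{\tilde{f}-f^*}_2^2\geq c_rn^{-r/(r+1)}\right)\geq\PP(E)/4.\]
\item If \(\dim\cY=\infty\), then for some admissible \(\phi\) that produces i.i.d.\ observations with \(\norm{Y}\leq1\),
\[\PP\left(\norm{\tilde{f}-f^*}_2^2\geq c_rn^{-2r/(2r+1)}\right)\geq1/5.\]
\end{enumerate}
\end{proposition}
\begin{proof}
We prove (i) in three steps, and then indicate the changes for (ii).

\textit{The model.} Put \(\gamma_0=n^{-1/(2r+2)}\), \(\ell=\lfloor10n\gamma_0\rfloor\) and \(\gamma=\ell/(10n)\). As \(10n\gamma_0\geq10\), we have \(0.9\gamma_0\leq\gamma\leq\gamma_0\). Let \(\mathcal{A}\) be the family of \(\ell\)-element subsets of \(\{1,\dots,10n\}\), and write \(\E_{\mathcal{A}}\) for expectation under the uniform distribution on \(\mathcal{A}\). The functions \(\chi_u(a)=\mathbf{1}\{u\in a\}\) satisfy \(\E_{\mathcal{A}}\chi_u=\gamma\). We regard
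\[F=L^2(\mathcal{A})\otimes\mathbb{R}^{\{*\}\cup\cV}\]
as a subspace of \(\cY\), and denote the standard basis of the second factor by \(e_*\) and \(e_v\). Let \(P_{u,v}\) be the orthogonal projection that vanishes on \(F^\perp\) and acts on \(F\) by
\[P_{u,v}(g\otimes e_*)=\chi_ug\otimes e_*,\qquad P_{u,v}(g\otimes e_{v'})=\begin{cases}\chi_ug\otimes e_{v'}&\text{if }v\sim v',\\g\otimes e_{v'}&\text{otherwise.}\end{cases}\]
From parts of \(\zeta_t\) not used by the marking, draw \(U_t\) uniformly from \(\{1,\dots,10n\}\), and an independent uniform sign \(\varepsilon_t\). Put
\[P_t=P_{U_t,V_t},\qquad w=\frac{\gamma^r}{2\sqrt\gamma}\,1\otimes e_*,\qquad y_t=\frac{1}{2\sqrt\gamma}\,\chi_{U_t}\otimes\big(\gamma^re_*+\varepsilon_te_{V_t}\big).\]
For an orthogonal map \(O\) of \(F\), extended by the identity on \(F^\perp\), define \(\phi_O\) by \(X_t=OP_tO^*\) and \(Y_t=Oy_t\). Then \(\norm{Y_t}^2=(\gamma^{2r}+1)/4\leq1\). Averaging over the sign gives \(f^*(x)=xOw\), and \(\norm{f^*}_2=\gamma^r/2\). Moreover \(\E[P_tw]=\gamma w\), so \(TOw=\gamma Ow\) and \(\iota\iota^*f^*=\gamma f^*\). Thus \(f^*=(\iota\iota^*)^r(\gamma^{-r}f^*)\), and \(\phi_O\) is admissible.

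\textit{A subspace that the data do not see.} Let \(E'\) be the event that \(E\) occurs, and that \(V_\circ\not\sim V_t\) and \(U_\circ\neq U_t\) for all \(1\leq t\leq n\). Then \(\PP(E'\mid E)\geq4/5\). Fix an outcome in \(E'\). Let \(\mathcal{G}\) be the \(\sigma\)-algebra on \(\mathcal{A}\) generated by \(\chi_{U_1},\dots,\chi_{U_n}\), and let \(p=\E_{\mathcal{A}}[\chi_{U_\circ}\mid\mathcal{G}]\). Given \(\mathcal{G}\), the set \(a\setminus\{U_1,\dots,U_n\}\) is a uniformly chosen subset, of a fixed size at most \(\ell\), of at least \(9n\) labels that include \(U_\circ\). Hence \(p\leq10\gamma/9\). Define
\[h=\chi_{U_\circ}\otimes e_*-\gamma^r\sum_{t=1}^n\varepsilon_t\,p\chi_{U_t}\otimes e_{V_t},\qquad\mathcal{Q}=\{gh:g\text{ is }\mathcal{G}\text{-measurable}\}\subseteq F,\]
where \(g\) multiplies every component of \(h\). By the definition of \(E'\), we have \(P_\circ(gh)=gh\), and \(P_t(gh)=\chi_{U_t}gh\) for \(1\leq t\leq n\). So \(\mathcal{Q}\) is invariant under all of these projections. It is also orthogonal to \(y_1,\dots,y_n\): since the \(V_t\) are distinct,
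\[\langle gh,y_t\rangle=\frac{\gamma^r}{2\sqrt\gamma}\,\E_{\mathcal{A}}\big[g\chi_{U_t}(\chi_{U_\circ}-p)\big]=0.\]
On the other hand, the vector \(z=P_\circ w\) satisfies \(\langle h,z\rangle=\gamma^{r+1/2}/2\), while
\[\norm{h}^2=\gamma+\gamma^{2r}\sum_{t=1}^n\E_{\mathcal{A}}[p^2\chi_{U_t}]\leq\gamma\left(1+\tfrac{100}{81}\,n\gamma^{2r+2}\right)\leq3\gamma.\]
The projection of \(z\) onto \(\mathcal{Q}\) therefore has squared norm at least \(\langle h,z\rangle^2/\norm{h}^2\geq\gamma^{2r}/12\).

\textit{The reflection.} Draw \(O\) from the Haar measure, independently of everything else. Condition on all randomness other than \(O\), and suppose that \(E'\) occurs. Let \(D\) be the map that equals minus the identity on \(\mathcal{Q}\) and the identity on \(\mathcal{Q}^\perp\). It commutes with \(P_\circ,P_1,\dots,P_n\) and fixes \(y_1,\dots,y_n\). So \(O\) and \(OD\) produce the same sample and the same test input, and hence the same prediction. The correct values in the two cases are \(Oz\) and \(ODz\), which are at least \(2(\gamma^{2r}/12)^{1/2}\) apart. Since \(OD\) has the same law as \(O\), the event
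\[M=\big\{\norm{\tilde{f}(X_\circ)-f^*(X_\circ)}^2\geq\gamma^{2r}/12\big\}\]
has conditional probability at least \(1/2\). It follows that \(\PP(M\mid E)\geq2/5\).

Let \(\Gamma\in[0,1]\) be the conditional probability of \(M\) given all randomness other than \((W_\circ,\zeta_\circ)\). Then \(\norm{\tilde{f}-f^*}_2^2\geq\Gamma\gamma^{2r}/12\). From \(\E[\Gamma\mid E]\geq2/5\) we get \(\PP(\Gamma\geq1/5\mid E)\geq1/4\). Thus
\begin{equation}\label{Eaverage}
\PP\big(\norm{\tilde{f}-f^*}_2^2\geq c_r\gamma_0^{2r}\big)\geq\PP(E)/4
\end{equation}
when \(O\) is random, and hence for some fixed \(O\). This proves (i).

For (ii), take \(\gamma_0=n^{-1/(2r+1)}\). Let the \(V_t\) be i.i.d.\ uniform on a set so large that \(\PP(E)\geq4/5\), and let all marks be related. Drop the condition \(V_\circ\not\sim V_t\) from \(E'\), and replace \(p\) by \(\chi_{U_\circ}\) in the definition of \(h\). Then \(P_\circ(gh)=\chi_{U_\circ}gh=gh\), the other identities are unchanged, and
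\[\norm{h}^2=\gamma+\gamma^{2r}\sum_{t=1}^n\E_{\mathcal{A}}[\chi_{U_\circ}\chi_{U_t}]\leq\gamma\left(1+\tfrac{10}{9}\,n\gamma^{2r+1}\right)\leq3\gamma.\]
The last step applies without change.
\end{proof}
\begin{remark}
The exponent in (ii) is the classical one, and is included for completeness. Hiding the solution by a rotation that fixes everything an algorithm has seen is an idea from the lower bounds of \citet{nemirovski1983}. Coordinates that a sample fails to see appear in the counterexample to uniform convergence of \citet{shalev2010}. The additional difficulty here is that the estimator is shown the test input, so \(\mathcal{Q}\) must be invariant under \(P_\circ\) as well.
\end{remark}

\section{Minimax Rates}\label{Sminimax}
We now combine the two preceding sections. The constants below do not depend on the chain, and those in the upper bounds do not depend on the kernel or on \(\phi\).
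\begin{theorem}[Finite Samples]\label{Tfinite}
Let \(r>0\), \(\delta\in(0,1)\) and \(k=\lceil1+\frac1{2r}\rceil\).
\begin{enumerate}[(i)]
\item For every kernel and every admissible \(\phi\), the choice \(\lambda=(\tau/n)^{1/(2r+2)}\) gives
\[\E\norm{\iota\hat{f}_{n,\lambda}-f^*}_2^2\leq2(1+\lceil r\rceil^2)(\tau/n)^{r/(r+1)}.\]
\item Let \(\dim\cY=\infty\) and \(K=K_\star\). Suppose that \(\beta(2n)\geq b>0\) and \(n\geq4\tau\log_2(14n/b)\). Then for every estimator \(\tilde{f}\), there is an admissible \(\phi\) with \(\norm{Y}\leq1\) such that
\[\PP\left(\norm{\tilde{f}-f^*}_2^2\geq c_rn^{-r/(r+1)}\right)\geq b/5.\]
\item Let \(n\geq4k\tau\) and \(m=\lfloor n/(2k)\rfloor\). Keep \(k\) stretches of \(m\) observations, separated by gaps of length \(m\), and let \(\hat{f}\) be the regularised least-squares estimator computed from them with \(\lambda=(\tau/(km))^{1/(2r+1)}\). Then for every kernel and every admissible \(\phi\),
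\[\PP\left(\norm{\iota\hat{f}-f^*}_2^2>C_{r,\delta}(\tau/n)^{2r/(2r+1)}\right)\leq\delta+(k-1)\beta(m).\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition \ref{Pchebyshev}, and (ii) follows from Lemma \ref{Lmarking} and Proposition \ref{Plower}(i). In (iii), we have \(km\geq n/4\geq\tau\). By Lemma \ref{Lmarkov}(iii), the joint law of the \(k\) stretches is within \((k-1)\beta(m)\) of the product law. Under the latter, we apply Lemma \ref{Ldecoupled}(i) and Proposition \ref{Pblocks} with \(L=\max(6,N/\delta)\).
\end{proof}
\begin{theorem}[Dichotomy]\label{Tdichotomy}
Let \(r>0\) and \(\dim\cY=\infty\), and fix any chain satisfying Assumption \ref{Agap}.
\begin{enumerate}[(i)]
\item If the chain is absolutely regular, the minimax rate for \(K_\star\) is \(n^{-2r/(2r+1)}\). For every kernel, \(\hat{f}_{n,\lambda}\) with \(\lambda=(\tau/n)^{1/(2r+1)}\), computed from the whole sample, achieves this rate.
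\item Otherwise, the minimax rate for \(K_\star\) is \(n^{-r/(r+1)}\). For every kernel, \(\hat{f}_{n,\lambda}\) with \(\lambda=(\tau/n)^{1/(2r+2)}\) achieves this rate. Moreover, for \(K=K_\star\), any estimators \(\tilde{f}_n\) and any sequence \(\epsilon_n\to0\), there is one admissible \(\phi\), not depending on \(n\), such that
\[\limsup_{n\to\infty}\PP\left(\norm{\tilde{f}_n-f^*}_2^2\geq\epsilon_nn^{-r/(r+1)}\right)\geq\frac15\lim_{s\to\infty}\beta(s)>0.\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take \(k\) and \(L\) as in Theorem \ref{Tfinite} and its proof, and split the sample into \(k\) consecutive blocks of nearly equal length. Since \(n\lambda\to\infty\), Lemma \ref{Ldecoupled}(ii) applies for all \(n\) beyond a threshold that depends only on the chain, \(\tau\), \(r\) and \(\delta\). Proposition \ref{Pblocks} gives the upper bound, and Proposition \ref{Plower}(ii) gives the lower bound.

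(ii) Put \(b=\lim_s\beta(s)>0\). The first two statements follow from Theorem \ref{Tfinite}(i) and (ii). For the last, choose \(n_1<n_2<\cdots\) such that \(n_j\geq4\tau\log_2(14n_j/b)\) and \(\epsilon_{n_j}\leq2^{-j}c_r\). For each \(j\), build the model \((X_t^{(j)},Y_t^{(j)})\) of Proposition \ref{Plower}(i) for sample size \(n_j\). Place these models in mutually orthogonal subspaces of \(\cY\), and drive them by the same chain, with independent auxiliary variables and independent Haar rotations \(O_j\). Let
\[X_t=\sum_{j\geq1}X_t^{(j)},\qquad Y_t=\sum_{j\geq1}2^{-j/2}Y_t^{(j)}.\]
Then \(X_t\) is an orthogonal projection and \(\norm{Y_t}\leq1\). Also \(f^*=\sum_j2^{-j/2}f_j^*\), where the \(f_j^*\) are orthogonal eigenfunctions of \(\iota\iota^*\), with eigenvalues \(\gamma_j\) and norms \(\gamma_j^r/2\). So the model is admissible for every value of the rotations.

The reflection step conditions on all randomness other than the rotation under consideration. It therefore applies to the \(j\)-th component of \(2^{j/2}\tilde{f}_{n_j}\), even though this estimator also sees the other models. Let \(p_j\) be the conditional probability, given all the rotations, that \(\norm{\tilde{f}_{n_j}-f^*}_2^2\geq2^{-j}c_rn_j^{-r/(r+1)}\). By \eqref{Eaverage}, \(\E p_j\geq b/5\), and by Fatou's lemma, \(\E[\limsup_jp_j]\geq b/5\). Hence \(\limsup_jp_j\geq b/5\) for some choice of the rotations.
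\end{proof}

For an example, consider the stationary autoregression \(W_{t+1}=\varrho W_t+\sqrt{1-\varrho^2}\,\Xi_t\) in a separable Hilbert space, where \(\lvert\varrho\rvert<1\) and the \(\Xi_t\) are i.i.d.\ centred Gaussian vectors whose covariance has infinite rank. Expansion in Hermite polynomials gives \(\rho_s=\lvert\varrho\rvert^s\). Let \(W_{t,i}\) be the standardised coordinates of \(W_t\) along the eigenvectors of the covariance. The averages \(\frac1m\sum_{i\leq m}W_{0,i}W_{s,i}\) converge almost surely to \(\varrho^s\), whereas under \(\pi\otimes\pi\) they converge to \(0\). So \(\beta(s)=1\) for all \(s\) unless \(\varrho=0\). The well-specified minimax rate is therefore \(n^{-1/2}\) for \(\varrho=0\), and \(n^{-1/3}\) for every other \(\varrho\).

\subsection{Several Trajectories and Finite-Dimensional Outputs}
The last result shows that, for \(r\geq1/2\), the slower rate requires both a single trajectory and a very large output dimension. Its third part also shows that the dependence on \(\tau\) in Theorem \ref{Tfinite}(i) cannot be improved in general.
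\begin{theorem}\label{Tdimension}
Let \(r>0\) and \(\delta\in(0,1)\). There are absolute constants \(c_0,C_0>0\) for which the following hold.
\begin{enumerate}[(i)]
\item Suppose that the \(n\geq\tau\) observations come from \(k\geq1+\frac1{2r}\) independent trajectories of equal length. For every chain, kernel and admissible \(\phi\), regularised least-squares with a suitable \(\lambda\) has excess risk at most \(C_{r,k,\delta}(\tau/n)^{2r/(2r+1)}\) with probability at least \(1-\delta\). In particular, two trajectories suffice if \(r\geq1/2\).
\item Let \(r\geq1/2\), \(\dim\cY=d\) and \(n\geq C_0\tau\log(2d)\). Then the same conclusion holds for one trajectory, if the estimator is computed from its first and last \(\lfloor n/3\rfloor\) observations.
\item Let \(\dim\cY=d\), \(K=K_\star\), \(\tau\geq20\) and \(\tau\leq n\leq c_0\tau\log d\). There is a reversible chain on a finite set, satisfying Assumption \ref{Agap}, such that every estimator has, for some admissible \(\phi\), excess risk at least \(c_r(\tau/(401n))^{r/(r+1)}\) with probability at least \(1/6\).
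\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{Ldecoupled}(i) and Proposition \ref{Pblocks}. In (ii), we have \(\tr K(x,x)\leq d\), and the two blocks are \(s\geq n/3\) steps apart. If \(C_0\) is large enough, they contain at least \(n/2\geq\tau\) observations in total, and
\[\rho_s\sqrt d\leq2^{1-n/(6\tau)}\sqrt d\leq(\tau/n)^2.\]
So Lemma \ref{Ldecoupled}(iii) and Proposition \ref{Pblocks} apply with \(k=2\).

For (iii), we use the Margulis--Gabber--Galil expanders: for every \(m\), there is an \(8\)-regular multigraph on \(m^2\) vertices whose non-trivial adjacency eigenvalues have modulus at most \(5\sqrt2\) \citep[Theorem 8.2]{hoory2006}. Put \(n'=\lceil400n/\tau\rceil\leq401n/\tau\) and \(m=4^{n'+2}\), and consider a sample of size \(n'\) from the stationary simple random walk on this graph. Let a mark consist of the current vertex and an independent uniform tag in \(\{1,\dots,5n'^2\}\). Relate two marks if their vertices are within graph distance \(n'\). Then \(\PP(E)\geq9/10\), and the test mark is related to some training mark with probability at most \(n'8^{n'+1}/m^2\leq1/64\). So the marking is separating, and \(2^{10n'}(\lvert\cV\rvert+1)\leq d\) if \(c_0\) is small enough. Proposition \ref{Plower}(i) gives the lower bound \(c_r(n')^{-r/(r+1)}\) with probability at least \(9/40\).

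In that construction, each observation is a function of the vertex, the tag, \(U_t\) and \(\varepsilon_t\). These four variables form a reversible chain on a finite set, with \(\rho_1\leq5\sqrt2/8<9/10\). Let \((W_t)\) be its lazy version, which takes a step with probability \(20/\tau\) and otherwise stays in place. This chain has \(\rho_1\leq1-2/\tau\), so it satisfies Assumption \ref{Agap}. By Markov's inequality, it takes fewer than \(n'\) steps during \(n\) observations with probability at least \(19/20\). On that event, its sample can be simulated from \(n'\) observations of the original chain and independent randomness. The lower bound thus carries over with probability at least \(9/40-1/20>1/6\).
\end{proof}
\begin{remark}
The lower bounds are worst-case statements about the kernel. For a scalar kernel times the identity, Theorem \ref{Tdimension}(ii) holds with \(d=1\), whatever the dimension of \(\cY\). Indeed, \(v\in\cH\) is then a Hilbert--Schmidt operator from \(\cY\) to the scalar reproducing kernel Hilbert space, \(\Delta_i\) acts by composition with its scalar counterpart, and the proof of Lemma \ref{Ldecoupled}(iii) goes through with \(vv^*\) in place of \(v\otimes v\). We do not know whether the number of trajectories in Theorem \ref{Tdimension}(i) is the smallest possible when \(r<1/2\).
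\end{remark}

\begin{thebibliography}{99}
\bibitem[Blanchard and Zadorozhnyi(2019)]{blanchard2019}
G.~Blanchard and O.~Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. \textit{Bernoulli}, 25(4B), 2019.
\bibitem[Bradley(2005)]{bradley2005}
R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \textit{Probability Surveys}, 2, 2005.
\bibitem[Bresler et~al.(2020)]{bresler2020}
G.~Bresler, P.~Jain, D.~Nagaraj, P.~Netrapalli and X.~Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.
\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \textit{Foundations of Computational Mathematics}, 7(3), 2007.
\bibitem[Engl et~al.(1996)]{engl1996}
H.~W. Engl, M.~Hanke and A.~Neubauer. \textit{Regularization of Inverse Problems}. Kluwer, 1996.
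\bibitem[Hoory et~al.(2006)]{hoory2006}
S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \textit{Bulletin of the American Mathematical Society}, 43(4), 2006.
\bibitem[Kachaiev et~al.(2026)]{kachaiev2026}
O.~Kachaiev, L.~Brogat-Motte, S.~Villa and L.~Rosasco. Markov chain convergence in kernel-induced geometry. arXiv:2610.13916, 2026.
\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \textit{Journal of Machine Learning Research}, 25, 2024.
\bibitem[Massiani et~al.(2024)]{massiani2024}
P.-F. Massiani, S.~Trimpe and F.~Solowjow. On the consistency of kernel methods with dependent observations. arXiv:2406.06101, 2024.
\bibitem[Meunier et~al.(2024)]{meunier2024}
D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778, 2024.
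\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \textit{Comptes Rendus Math\'ematique}, 360, 2022.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Park and Muandet(2020)]{park2020}
J.~Park and K.~Muandet. Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973, 2020.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \textit{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Smale and Zhou(2007)]{smale2007}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \textit{Constructive Approximation}, 26(2), 2007.
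\bibitem[Steinwart et~al.(2009)]{steinwart2009}
I.~Steinwart, D.~Hush and C.~Scovel. Learning from dependent observations. \textit{Journal of Multivariate Analysis}, 100(1), 2009.
\bibitem[Sun and Lin(2020)]{sun2020}
Z.~Sun and S.-B. Lin. Distributed learning with dependent samples. arXiv:2002.03757, 2020.
\bibitem[Tu et~al.(2022)]{tu2022}
S.~Tu, R.~Frostig and M.~Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\bibitem[Yu(1994)]{yu1994}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \textit{Annals of Probability}, 22(1), 1994.
\bibitem[Ziemann and Tu(2022)]{ziemann2022}
I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.
\end{thebibliography}

\appendix
\section{Maximal Correlation and Absolute Regularity of Markov Chains}\label{Smarkov}
The numbers \(\rho_s\) and \(\beta(s)\) are the maximal correlation and absolute regularity coefficients of the chain; see \citet{bradley2005} for a survey.
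\begin{proof}[Proof of Lemma \ref{Lmarkov}]
Given \((W_0,W_s)\), the past \((Z_t)_{t\leq0}\) and the future \((Z_t)_{t\geq s}\) are independent. The conditional law of the past depends only on \(W_0\), and that of the future only on \(W_s\).
\begin{enumerate}[(i)]
\item For centred real \(\xi\) and \(\xi'\), write \(g(W_0)=\E[\xi\mid W_0]\) and \(g'(W_s)=\E[\xi'\mid W_s]\). Then \(\lvert\E[\xi\xi']\rvert=\lvert\langle g,\Pi^sg'\rangle_{L^2(\pi)}\rvert\leq\rho_s(\E[\xi^2]\,\E[\xi'^2])^{1/2}\). In general, centre the variables, apply this bound to each coordinate in an orthonormal basis, and sum using the Cauchy--Schwarz inequality.
\item Expand the square, and use (i), stationarity and Assumption \ref{Agap}.
\item The joint law and the product law are the images of \(\mu_s\) and \(\pi\otimes\pi\) under the same Markov kernel, and a Markov kernel does not increase total variation distance.
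\item The sequence \(\rho_s\) is non-increasing and submultiplicative. The first property gives \(2s\rho_s\leq\tau\), so \(\rho_{\lceil\tau\rceil}\leq1/2\). The second then gives \(\rho_s\leq2^{-\lfloor s/\lceil\tau\rceil\rfloor}\), and \(\lceil\tau\rceil\leq2\tau\).\qedhere
\end{enumerate}
\end{proof}
\end{document}
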